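# Computing Economic Equilibria on Tame Affine Networks in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for equilibria on affine multicommodity networks whose node and link matrices are positive semi-definite but need not be symmetric. Its number of arithmetic operations is polynomial in the numbers of links and commodities and in a parameter β that measures the shapes of the individual matrices. It is strongly polynomial if, for example, each matrix is diagonally dominant by both rows and columns, or is the inverse of such a matrix, or is positive definite and at most exponentially ill-conditioned after a diagonal scaling. The result follows from an extension of Tardos's theorem to monotone linear complementarity problems. Removing β, even for two commodities, would give a strongly polynomial algorithm for linear programming.

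**Key words.** Central path, economic equilibria, linear complementarity, multicommodity networks, strongly polynomial algorithm.

## 1. Introduction

Asmuth, Eaves and Peterson [2] showed that equilibria on an affine multicommodity network can be computed without passing to the quadratic programs of Takayama and Judge [15]. They used Lemke's algorithm and gave no bound on its work. For positive semi-definite matrices, interior point methods [11] take polynomial time, but their standard operation counts grow with the bit length of the data. We remove that dependence for a broad class of asymmetric networks, in which markets and links may differ in size by arbitrary factors.

Earlier results of this kind concern optimization. Tardos [16] solved linear programs in a number of operations that depends only on the constraint matrix. Granot and Skorin-Kapov [9] treated strictly convex quadratic programs, with a bound that also depends on the quadratic coefficients. Végh [18] removed that dependence for separable quadratic network flows, which covers a single commodity. Cui, Li and Miao [4] recently extended Tardos's theorem to separable convex quadratic programs, including multicommodity flows with a shared congestion cost. Our theorem covers these problems. Its new feature is that the matrix need only be *comparable* to a separable form. It need not be symmetric, and the separable form need not be known.

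The method borrows several ideas from linear programming. Long steps along the central path are due to Vavasis and Ye [17]. Comparing that path with coordinatewise maxima over near-optimal sets is due to Allamigeon, Dadush, Loho, Natura and Végh [1]. Such maxima are analyzed through circuits in [6], and our graph of large tableau entries resembles the circuit ratio graph of [5]. The additional difficulty in a complementarity problem is that variables can vary as the square root of the path parameter, as is known near degenerate solutions [12]. We must detect and cross all such stretches using rational arithmetic.

Section 2 describes the networks and the parameter β. Section 3 recalls the complementarity formulation. Section 4 states the results, and Section 5 proves them.

## 2. The model

We use the model of [2]. There are $k$ commodities and a finite directed graph with no loops and no isolated nodes. Link $s$ carries a flow $z^s\in\mathbb R^k$ at transport prices $p^s$. Node $i$ has excess supply $q_i$ and prices $p_i$. Let $N_iz$ denote the total flow out of node $i$ minus the total flow into it. An *economic equilibrium* is a solution to

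$$q_i=N_iz,\qquad p_i=A_iq_i+a_i\qquad\text{for each node }i,\tag{1a}$$

$$p^s=A^sz^s+a^s,\qquad w^s=p_{\mathrm{tail}(s)}+p^s-p_{\mathrm{head}(s)}\qquad\text{for each link }s,\tag{1b}$$

$$z^s\ge0,\qquad w^s\ge0,\qquad\langle z^s,w^s\rangle=0\qquad\text{for each link }s.\tag{1c}$$

All data are rational and are given as pairs of integers. An *operation* is an addition, subtraction, multiplication, division or comparison. An algorithm is *strongly polynomial* if its number of operations is polynomial in the number of input integers and its intermediate numbers have bit length polynomial in that of the input.

Definiteness never implies symmetry here, and $|x|$ is the Euclidean norm. A positive semi-definite matrix $A$ is *positive semi-definite plus* if $\langle x,Ax\rangle=0$ implies $Ax=0$.

Let $\beta\ge1$. A square matrix $Q$ is *β-tame* if there are an integer matrix $F$, with entries at most $2^\beta$ in absolute value, and real weights $d_l\ge0$ such that the seminorm

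$$\|x\|^2=\sum_l d_l\,(Fx)_l^2$$

satisfies, with $\kappa=2^\beta$,

$$\langle x,Qx\rangle\ge\|x\|^2,\qquad|\langle x,Qy\rangle|\le\kappa\|x\|\,\|y\|\qquad\text{for all }x,y.\tag{2}$$

Neither the weights nor the number of rows of $F$ are restricted. A matrix is *β-admissible* if it equals $S+Q$, where $Q$ is β-tame and $S$ is a skew-symmetric integer matrix with entries at most $2^\beta$ in absolute value.

Stacking the matrices $F$ and using the Cauchy–Schwarz inequality shows that

> every non-negative combination of β-tame matrices is β-tame.

Thus tameness does not depend on the size of a market or link.

For example, every non-negative diagonal matrix is 1-tame. This includes the zero matrix, which describes constant transport prices. Every non-negative multiple of the all-ones matrix, which describes shared congestion, is also 1-tame. The asymmetric matrices

$$\begin{pmatrix}a^2&ab\\0&b^2\end{pmatrix}$$

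are 2-tame for all real $a$ and $b$, with $F=I$ and $d=(a^2/2,b^2/2)$.

## 3. A linear complementarity formulation

Let $n$ be $k$ times the number of links. As shown in [2], eliminating prices and supplies from conditions (1) leaves

$$w=Mz+v,\qquad z\ge0,\qquad w\ge0,\qquad\langle z,w\rangle=0,\tag{3}$$

where $v^s=a^s+a_{\mathrm{tail}(s)}-a_{\mathrm{head}(s)}$ and $M$ is the $n\times n$ matrix determined by

$$\langle x,My\rangle=\sum_s\langle x^s,A^sy^s\rangle+\sum_i\langle N_ix,A_iN_iy\rangle.\tag{4}$$

Equation (4) is the bilinear version of the Lemma in [2].

Good conditioning does not pass from the local matrices to $M$. For instance, join two nodes having $A_i=I$ by two parallel links having $A^s=tI$. The eigenvalues of $M$ are then $t$ and $4+t$.

Admissibility does pass to $M$:

> if every $A_i$ and $A^s$ is β-admissible, then $M$ is $(\beta+2)$-admissible.

Indeed, if $F_i$ and $F^s$ belong to the tame parts of the local matrices, stack the maps $x\mapsto F_iN_ix$ and $x\mapsto F^sx^s$ with their weights. Their entries are at most $2^\beta$ in absolute value, and (2) follows from (4) and the Cauchy–Schwarz inequality. Each entry of the remaining skew-symmetric part is a signed sum of at most three local entries.

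Side constraints can be included as well. Consider the affine variational inequality

$$x\in X=\{x\ge0:Ex\ge b\},\qquad\langle Ax+c,x'-x\rangle\ge0\quad\text{for all }x'\in X.\tag{5}$$

By linear programming duality it is an instance of (3), with

$$M=\begin{pmatrix}A&-E^T\\E&0\end{pmatrix},\qquad v=\begin{pmatrix}c\\-b\end{pmatrix}.$$

This matrix is β-admissible if $A$ is and $E$ is an integer matrix with entries at most $2^\beta$ in absolute value. Individual and shared link capacities and fixed demands all have this form.

## 4. The main results

We use the following standard fact.

**Theorem 0** (see [11]). If $M$ is positive definite, then (3) has a unique solution. Moreover, for each $\mu>0$ there is a unique pair $z(\mu)>0$, $w(\mu)>0$ with $w=Mz+v$ and $z_jw_j=\mu$ for all $j$.

These pairs form the *central path*. Our results are the next three theorems.

**Theorem 1.** There is a deterministic algorithm that, given a rational positive semi-definite $n\times n$ matrix $M$ and a rational vector $v$, finds an exact solution to (3) or shows that none exists. Its intermediate numbers have polynomial bit length. If $M$ is β-admissible, it performs $O(n^{11}(n+\beta))$ operations. The algorithm is not given $\beta$, $S$, $F$ or $d$.

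In particular, the bound applies to (5) under the conditions stated there, independently of $b$, $c$ and the weights $d$. The case $A=0$ is Tardos's theorem, and the case of diagonal $A$ is separable convex quadratic programming.

**Theorem 2.** If every node and link matrix is β-admissible, then $O(n^{11}(n+\beta))$ operations suffice to find an economic equilibrium or show that none exists.

For any fixed polynomial $P$, the algorithm is strongly polynomial on the networks in which every node and link matrix is a non-negative combination of matrices of the following kinds:

(i) matrices $DCD$, where $D$ is any diagonal matrix and $C$ satisfies $\langle x,Cx\rangle\ge|x|^2$ and $|Cx|\le2^{P(n)}|x|$ for all $x$;

(ii) positive semi-definite plus integer matrices with entries at most $2^{P(n)}$ in absolute value;

(iii) matrices $A$ with $A_{cc}\ge\sum_{c'\ne c}|A_{cc'}|$ and $A_{cc}\ge\sum_{c'\ne c}|A_{c'c}|$ for each $c$;

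(iv) inverses of nonsingular non-negative combinations of matrices of kinds (i)–(iii).

The number of commodities is part of the input. Kind (iii) involves no bound on the entries and no margin of dominance. Kind (iv) allows the hypotheses to be placed on supply and demand as functions of price.

**Theorem 3.** Linear programming has a strongly polynomial algorithm if either of the following problems has one:

(a) finding the equilibrium of a 2-commodity network in which every $A_i=I$ and every $A^s$ is symmetric and positive definite;

(b) solving (3) when $M$ is a non-negative combination of matrices $N^TAN$. Here $A$ is any one fixed integer matrix that is positive semi-definite but not positive semi-definite plus, and the $N$ are integer matrices with entries bounded by a suitable constant depending on $A$.

Part (a) explains the presence of β. Part (b) explains why the skew-symmetric part $S$ is not allowed arbitrary weights.

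Our bounds do not cover the copositive link matrices that [2] also allows. A single link with an entrywise positive matrix and $a^s=(-1,\dots,-1)$, between nodes with zero data, already encodes the symmetric equilibria of a symmetric bimatrix game. Finding these is PPAD-hard [3].

The proof of Theorem 1 has two parts. We first show that, up to a bounded factor, the central path consists of $O(n^2)$ stretches on which each variable is proportional to $1$, $\sqrt\mu$ or $\mu$. We then show how to cross these stretches at a cost independent of their lengths. We have not tried to reduce the exponent 11.

## 5. Proofs

**Lemma 1.** If an $n\times n$ matrix $Q$ is β-tame, then (2) holds for a linearly independent subset of the rows of $F$, with positive weights and with some $\kappa\ge1$ satisfying $\log\kappa=O(n(\beta+\log n))$.

*Proof.* Delete rows of weight zero and merge equal rows. Then $m\le(2^{\beta+1}+1)^n$ rows remain. Select a maximal independent set greedily in order of decreasing weight, and let $\|\cdot\|'$ be its seminorm.

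Each row is a combination of selected rows of no smaller weight. By Cramer's rule the coefficients are at most $\Delta=n!\,2^{\beta n}$ in absolute value. Hence

$$\|x\|'^2\le\|x\|^2\le mn\Delta^2\|x\|'^2,$$

and (2) holds for $\|\cdot\|'$ with $\kappa=2^\beta(m+1)n\Delta^2$. q.e.d.

In Lemmas 2–6, $M$ is positive definite. Write

$$H=[\,v\;\;M\;\;-I\,],\qquad\zeta(\mu)=(1,z(\mu),w(\mu))\in\ker H,$$

and index the coordinates by $0,1,\dots,2n$. For $j\ge1$, let $\bar j=j\pm n$ be the complementary index. Positive definiteness gives

$$\sum_{j=1}^n g_jg_{\bar j}\ge0\qquad\text{whenever }Hg=0\text{ and }g_0=0.\tag{6}$$

A *monomial* is a function $c\mu^e$ with $c>0$ and $e\in\{0,\frac12,1\}$. Two positive numbers are *within a factor* $\Gamma$ if their ratio lies in $[1/\Gamma,\Gamma]$.

**Lemma 2.** Suppose that $M$ is β-admissible. There are functions $\psi_0,\dots,\psi_{2n}$ on $(0,\infty)$, with $\psi_0=1$ and $\psi_j\psi_{\bar j}=\mu$, such that:

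(i) $\zeta_j(\mu)$ is within a factor $\Gamma$ of $\psi_j(\mu)$ for all $j$ and $\mu$, where $\log\Gamma=O(n(\beta+\log n))$;

(ii) $(0,\infty)$ can be partitioned into at most $8n^2$ intervals, on each of which every $\psi_j$ is a monomial.

*Proof.* Write $M=S+Q$, and take $F$, $d$, $\kappa$ from Lemma 1. Let $\zeta^*=(1,z^*,w^*)$ be the solution to (3). Consider the subspace

$$V=\{(x,x',f,h):x'=Sx+F^Th,\ f=Fx\}.$$

Its vectors have at most $4n$ coordinates. For $g\in V$, write $g_1,\dots,g_{2n}$ for the coordinates of $(x,x')$. Since $S$ is skew-symmetric, any $g,\hat g\in V$ satisfy

$$\sum_{j=1}^{2n}g_j\hat g_{\bar j}=\langle f,\hat h\rangle+\langle\hat f,h\rangle.\tag{7}$$

Let $K(\mu)$ be the set of $g\in V$ that satisfy

$$-\zeta_j^*\le g_j\le\mu/\zeta^*_{\bar j},\qquad|f_l|\le\sqrt{\mu/d_l},\qquad|h_l|\le\sqrt{\mu d_l}\tag{8}$$

for all $j$ and $l$, where $\mu/0=\infty$. Put

$$\omega_j(\mu)=\zeta_j^*+\sup\{g_j:g\in K(\mu)\}.$$

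We first compare $\zeta=\zeta(\mu)$ with $\omega$. Let $\hat x=z(\mu)-z^*$ and $\hat x'=w(\mu)-w^*$. Expanding $\langle\hat x,\hat x'\rangle$ gives

$$\sum_{j=1}^{2n}\zeta_j^*\zeta_{\bar j}+\langle\hat x,Q\hat x\rangle=n\mu.\tag{9}$$

All terms on the left are non-negative, so $\|\hat x\|^2\le n\mu$. By (2), the functional $x\mapsto\langle x,Q\hat x\rangle$ is bounded by $\kappa\sqrt{n\mu}\,\|x\|$. Therefore $Q\hat x=F^T\hat h$ for some $\hat h$ with $\sum_l\hat h_l^2/d_l\le\kappa^2n\mu$.

The vector $\hat g=(\hat x,\hat x',F\hat x,\hat h)$ lies in $V$ and satisfies $\hat g_j\ge-\zeta_j^*$. If $\zeta_{\bar j}^*>0$, then $\hat g_j=\zeta_j\le n\mu/\zeta_{\bar j}^*$ by (9). Hence $\hat g/(n\kappa)\in K(\mu)$, and so

$$\zeta_j\le n\kappa\,\omega_j.$$

Conversely, let $g\in K(\mu)$. By (7), (8) and (9),

$$\sum_{j=1}^{2n}(\zeta_j^*+g_j)\zeta_{\bar j}=\sum_{j=1}^{2n}\zeta_j^*\zeta_{\bar j}+\sum_{j=1}^{2n}g_j\zeta_{\bar j}^*+\langle f,\hat h\rangle+\langle\hat f,h\rangle\le2n\mu+2n^{3/2}\kappa\mu.$$

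Each term on the left is non-negative, and $\zeta_{\bar j}=\mu/\zeta_j$. Hence

$$\omega_j\le4n^2\kappa\,\zeta_j.$$

It remains to describe $\omega_j$. An *elementary vector* of $V$ is a nonzero vector of minimal support. By Cramer's rule, the absolute values of its nonzero entries are within a factor $\chi=(2n)!\,2^{2n\beta}$ of one another. Every vector of $V$ is a sum of at most $4n$ elementary vectors whose nonzero entries agree with it in sign [14].

For an elementary vector $c$, each nonzero entry points toward one of the two bounds on that coordinate in (8). Let $b_c(\mu)$ be the least absolute value of these bounds. For $1\le j\le n$ put

$$\psi_j(\mu)=\max\bigl(\{\zeta_j^*\}\cup\{b_c(\mu):c\text{ elementary},\ c_j>0\}\bigr).$$

If $c_j=1$, then $tc\in K(\mu)$ for $0\le t\le b_c/\chi$, and $tc\notin K(\mu)$ for $t>\chi b_c$. The sign-compatible summands of a vector in $K(\mu)$ also lie in $K(\mu)$. Consequently

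$$\psi_j/\chi\le\omega_j\le5n\chi\,\psi_j.$$

In particular, $\psi_j$ is positive and finite. With $\psi_{\bar j}=\mu/\psi_j$, assertion (i) holds for $\Gamma=5n^2\kappa\chi$.

The absolute value of each bound in (8) is $0$, $\infty$, or one of at most $4n$ monomials. Distinct monomials from this list meet at fewer than $8n^2$ points in all. Between these points their order is fixed, so each $\psi_j$ equals one monomial there, and by continuity at the endpoints too. This proves (ii). q.e.d.

The algorithm keeps only the squares of approximate central coordinates. Put

$$\delta=10^{-4}n^{-3}.$$

A *scaling at* $\mu$ is a positive vector $\sigma$ with $\sigma_0=1$, $\sigma_j\sigma_{\bar j}=\mu$, and all $\sigma_j^2$ rational. It is stored as the rational numbers $\mu,\sigma_1^2,\dots,\sigma_n^2$. It is *accurate* if $|\zeta_j(\mu)/\sigma_j-1|\le\delta$ for all $j$. Inequality (6) is preserved when each $g_j$ is divided by $\sigma_j$.

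The next lemma applies a Newton step to the scaling, in the spirit of [13].

**Lemma 3.** Let $\sigma$ be a scaling at $\mu$. Suppose that some $u\in\ker H$, which need not be known, has $u_0=1$ and $|u_j/\sigma_j-1|\le3\delta$ for all $j$. Then each $\sigma_j$ is within a factor 2 of $\zeta_j(\mu)$. Moreover, $O(n^3)$ operations produce an accurate scaling at $\mu$, by multiplying $\sigma_1,\dots,\sigma_n$ by rationals of bit length $O(\log 2n)$.

*Proof.* Put $\rho=3\delta$ and $r_j=u_j/\zeta_j$. Applying (6) to $u-\zeta$ gives $\sum_{j\le n}(r_j-1)(r_{\bar j}-1)\ge0$. Equivalently,

$$\sum_{j=1}^n\bigl(\sqrt{r_j}-\sqrt{r_{\bar j}}\bigr)^2\le\sum_{j=1}^n\bigl(1-\sqrt{r_jr_{\bar j}}\bigr)^2.$$

Since $r_jr_{\bar j}=u_ju_{\bar j}/\mu$, the right side is at most $n\rho^2$. The number $(r_jr_{\bar j})^{1/4}$ lies between $\sqrt{r_j}$ and $\sqrt{r_{\bar j}}$ and is within $\rho$ of 1. Thus $|\sqrt{r_j}-1|\le2n\rho$ and $|r_j-1|\le5n\rho$. It follows that $y_j^*=\zeta_j/\sigma_j$ satisfies

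$$|y_j^*-1|\le7n\rho=21n\delta,$$

which proves the first assertion.

Now let $(z,w)$ solve the linear equations

$$w=Mz+v,\qquad z_j/\sigma_j+w_j/\sigma_{\bar j}=2\quad(1\le j\le n),$$

and let $y$ be $(1,z,w)$ divided coordinatewise by $\sigma$. Because $y_j^*y_{\bar j}^*=1$, the difference $g=y^*-y$ satisfies

$$g_j+g_{\bar j}=(y_j^*-1)(1-y_{\bar j}^*).$$

By (6), $|g|^2\le\sum_{j\le n}(g_j+g_{\bar j})^2$. Hence $|g|\le\sqrt n\,(21n\delta)^2\le\delta/10$.

To approximate $y$, put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and compute the rational matrix $G=(M+\mu\Sigma^{-2})^{-1}$. Then

$$y_j=2\sum_{l=1}^n\frac{\mu G_{jl}}{\sigma_j\sigma_l}-\frac{(Gv)_j}{\sigma_j}\qquad(1\le j\le n).$$

The fractions in the sum are the entries of $(I+\Sigma M\Sigma/\mu)^{-1}$, a matrix of norm at most 1. Since $|y_j|\le2$, the last term is at most $2n+2$ in absolute value. Every term has a known sign and a known rational square. So $O(\log2n)$ bisections per term give a dyadic rational $\tilde y_j$ within $\delta/10$ of $y_j$.

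Then $|\tilde y_j-y_j^*|\le\delta/5$. Replacing $\sigma_j$ by $\sigma_j\tilde y_j$ and $\sigma_{\bar j}$ by $\sigma_{\bar j}/\tilde y_j$ gives an accurate scaling. q.e.d.

We next use an accurate scaling to guess the monomials. A *basis* is a set $B$ of indices of $n$ independent columns of $H$. Its *tableau* is $T=H_B^{-1}H$, with rows indexed by $B$. For a positive vector $\sigma$, the *scaled tableau* has entries

$$T^\sigma_{ij}=T_{ij}\sigma_j/\sigma_i.$$

Given a scaling $\sigma$, we can find in $O(n^3)$ operations a basis for which every $|T^\sigma_{ij}|\le2^n$. Perform Gauss–Jordan elimination on $H\operatorname{diag}(\sigma)$, pivoting in each row in turn on an entry of largest absolute value. The normalized pivot row has entries at most 1 in absolute value, and each later pivot at most doubles this bound. The elimination can be carried out on $H$ itself, because choosing the pivots requires only the squares $\sigma_j^2$.

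For this basis, form a graph on $\{0,\dots,2n\}$ by joining $i\in B$ to $j\notin B$ whenever $|T^\sigma_{ij}|\ge\delta^2$. Let $C_0$ be the component that contains 0.

**Lemma 4.** Suppose that $\sigma$ is accurate. If neither $j$ nor $\bar j$ lies in $C_0$, then the component of $j$ contains some complementary pair $l,\bar l$.

*Proof.* Let $y=\zeta(\mu)/\sigma$ coordinatewise. Then $T^\sigma y=0$, $y_0=1$, $y_ly_{\bar l}=1$ and $0<y_l\le2$.

For a component $C\ne C_0$, let $y^C$ agree with $y$ on $C$ and vanish elsewhere. Tableau entries between different components are smaller than $\delta^2$. Using $T^\sigma y=0$ for the rows in $C$, we see that every coordinate of $T^\sigma y^C$ is at most $4n\delta^2$ in absolute value. Correct the basic coordinates of $y^C$ to obtain a vector in $\ker T^\sigma$. Then subtract a multiple of $y$ to make coordinate 0 vanish. The resulting vector $g^C$ differs from $y^C$ by at most $12n\delta^2$ in each coordinate.

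Let $C$ and $C'$ be the components of $j$ and $\bar j$, and suppose that $C$ contains no complementary pair. Then $C\ne C'$. For $x=ny^C-y^{C'}$, the pair $j,\bar j$ contributes $-n$ to $\sum_{l=1}^nx_lx_{\bar l}$, and every other pair contributes at most 1. The sum is therefore at most $-1$.

Replacing $x$ by $ng^C-g^{C'}$ changes each coordinate by at most $24n^2\delta^2$. It therefore changes the sum by at most $120n^4\delta^2<1$. This contradicts (6). q.e.d.

Put

$$\Lambda=(2^n\delta^{-2})^{2n},\qquad L=\Lambda^8.$$

Along an edge, $\sigma_j/\sigma_i$ is within a factor $2^n\delta^{-2}$ of $1/|T_{ij}|$. So, for $i$ and $j$ in one component, multiplying along the path in a spanning forest gives a rational $\pi(i,j)$ within a factor $\Lambda$ of $\sigma_j/\sigma_i$. It is a product of at most $2n$ absolute values of entries of $T$ or their reciprocals.

Define monomials $\phi_j(t)$, with exponents $e_j$, as follows. Set $\phi_0=1$, and treat each complementary pair by one of two rules.

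* If a member of the pair lies in $C_0$, choose one such member $j$ and set $\phi_j(t)=\pi(0,j)$.
* Otherwise choose either member $j$, take $l,\bar l$ from Lemma 4, and set $\phi_j(t)=\bigl(\pi(l,j)\,\pi(\bar l,j)\,t\bigr)^{1/2}$.

In both cases set $\phi_{\bar j}(t)=t/\phi_j(t)$. Then $\phi_j(\mu)$ is within a factor $\Lambda$ of $\sigma_j$ for every $j$.

Whenever $T_{ij}\ne0$ and $e_i\ne e_j$, define the *crossing* $\nu_{ij}$ to be the positive solution $t$ of

$$|T_{ij}|\,\phi_j(t)=\phi_i(t).$$

Crossings are rational. If $|e_i-e_j|=1$, both monomials have rational coefficients. If $|e_i-e_j|=\frac12$, only the squares of the coefficients enter. In either case the crossing is a product of $O(n)$ absolute values of entries of $T$ or their reciprocals. Its bit length is therefore polynomial in that of $H$, whatever the history of the computation.

Finally, put $\sigma_j(t)=\sigma_j\,(t/\mu)^{e_j}$. For rational $t>0$ this is a scaling at $t$. Entries $T_{ij}^{\sigma(t)}$ with $e_i=e_j$ do not depend on $t$. For the other nonzero entries,

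$$|T_{ij}^{\sigma(t)}|\ \text{ is within a factor }\Lambda^2\text{ of }\ (t/\nu_{ij})^{e_j-e_i}.\tag{10}$$

**The procedure.** The input is an accurate scaling at $\mu$ and a positive rational target, which may lie above or below $\mu$. Repeat the following until the target is reached.

1. Compute the basis, the graph, the monomials and the crossings.
2. If some crossing is within a factor $2L$ of $\mu$, take a *short step*. Move $\mu$ toward the target by a factor $1+\delta$, or to the target if that is closer. Keep $\sigma_1,\dots,\sigma_n$ unchanged.
3. Otherwise take a *long step*. Move $\mu$ toward the target, stopping at the first value $\mu'$ that equals the target or is within a factor $L$ of a crossing. Replace $\sigma$ by $\sigma(\mu')$.
4. Restore accuracy by Lemma 3.

Each step takes $O(n^3)$ operations.

**Lemma 5.** The hypothesis of Lemma 3 holds after every short or long step. In a long step, the scaled entries with $e_i\ne e_j$ are smaller than $\delta^2$ in absolute value throughout.

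*Proof.* After a short step, take $u$ to be the previous central point.

During a long step, $t$ is never closer to a crossing than a factor $L$. Hence $(t/\nu_{ij})^{e_j-e_i}$ stays outside the interval $(\Lambda^{-4},\Lambda^4)$. At $t=\mu$ it is at most $2^n\Lambda^2<\Lambda^4$, by (10). By continuity it is at most $\Lambda^{-4}$ throughout. So $|T_{ij}^{\sigma(t)}|\le\Lambda^{-2}<\delta^2$.

Consequently $T^{\sigma(\mu')}$ and $T^\sigma$ differ by less than $\delta^2$ in each entry. Let $y=\zeta(\mu)/\sigma$. Changing its basic coordinates by at most $4n\delta^2\le\delta/10$ gives a vector $y'\in\ker T^{\sigma(\mu')}$. Then $u_j=\sigma_j(\mu')\,y_j'/y_0'$ satisfies the hypothesis of Lemma 3. q.e.d.

**Lemma 6.** If $M$ is β-admissible, the procedure reaches any target in $O(n^8(n+\beta))$ steps.

*Proof.* Take $\psi$ and $\Gamma$ from Lemma 2. On each interval of its partition, let $\alpha_j$ be the exponent of $\psi_j$. Thus $\alpha_0=0$ and $\alpha_j+\alpha_{\bar j}=1$. Put $\Omega=8\Gamma^2\Lambda^{10}$.

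Call $t>0$ *critical* if there is a basis such that all entries of $T^{\psi(t)}$ are at most $\Omega$ in absolute value, and some entry with $\alpha_i\ne\alpha_j$ is at least $1/\Omega$ in absolute value.

*The critical values occupy little logarithmic length.* Fix an interval of the partition. For each basis $B$, put

$$W_B(t)=|\det H_B|\prod_{j\in B}\psi_j(t)=c_B\,t^{\alpha(B)},\qquad\alpha(B)\in\{0,\tfrac12,1,\dots,n\}.$$

For each exponent $a$ that occurs, let $c_a$ be the largest $c_B$ with $\alpha(B)=a$.

Suppose that $B$ and its entry $(i,j)$ make $t$ critical. For any basis $B'$, the ratio $W_{B'}/W_B$ is the absolute value of an $n\times n$ minor of $T^{\psi(t)}$, so it is at most $(n\Omega)^n$. For $B'=B-i+j$ the ratio is at least $1/\Omega$. Let $a=\alpha(B)$ and $a'=\alpha(B-i+j)$. Then both $c_at^a$ and $c_{a'}t^{a'}$ lie between $W_B/\Omega$ and $(n\Omega)^nW_B$.

Since $|a-a'|\in\{\frac12,1\}$, this confines $\log t$ to an interval of length $O(n\log\Omega)$ determined by $a$ and $a'$. There are $O(n)$ such pairs and $O(n^2)$ intervals in the partition. Thus the logarithms of all critical values are covered by $O(n^3)$ intervals, each of length $O(n\log\Omega)$.

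*Every short step starts at a critical value, and every long step that falls short of the target ends at one.* Let $t$ be the value in question, and use the basis and graph of that step. The scaling $\sigma(t)$ is within a factor 2 of $\zeta(t)$, by Lemmas 3 and 5. It is therefore within a factor $2\Gamma$ of $\psi(t)$. By Lemma 5 and (10), the absolute values of the entries of $T^{\sigma(t)}$ have three properties:

* all are at most $2^n$;
* those belonging to edges of the graph are at least $\delta^2$;
* one of them, with $e_i\ne e_j$, is at least $1/(2L\Lambda^2)$.

Passing from $\sigma(t)$ to $\psi(t)$ changes each entry by a factor of at most $4\Gamma^2$.

Suppose that $t$ is not critical. Then $\alpha$ is constant on each component of the graph, and $\alpha_i=\alpha_j$ for the entry in the third property. Now $\alpha=0$ on $C_0$, and $\alpha=\frac12$ on any component containing a complementary pair. These are exactly the rules that define $e$. Hence $e=\alpha$, which contradicts $e_i\ne e_j$.

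The value of $\mu$ moves monotonically. Except for the last step, each short step changes it by a factor $1+\delta$ and each long step by a factor of at least 2. So there are $O(n^4\delta^{-1}\log\Omega)$ steps. Finally, $\log\Omega=O(n(n+\beta))$. q.e.d.

**Proof of Theorem 1.** We regularize the problem, follow two central paths, and then remove the regularization.

*Regularization.* For $J\subseteq\{1,\dots,n\}$ and $t>0$, let $z^J(t)$ equal $-(M_{JJ}+tI)^{-1}v_J$ on $J$ and vanish elsewhere. Put $w^J(t)=(M+tI)z^J(t)+v$. The coordinates of these vectors are polynomials in $t$ divided by the positive polynomial $\det(M_{JJ}+tI)$.

Let $R$ be the product of $(1+|a|)\,b$ over all input fractions $a/b$, where $b>0$. By Cramer's rule and Cauchy's root bound, there is an absolute constant $c$ such that none of these polynomials has a root in $(0,\varepsilon]$, unless it vanishes identically, where

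$$\varepsilon=(2nR)^{-cn}.$$

Put $M'=M+\varepsilon I$. This matrix is positive definite, and it is β-admissible if $M$ is. Let $z^*$ solve (3) for $(M',v)$.

In the same way, compute an integer $\Theta\ge\max(1/\varepsilon,1/\delta)$, of polynomial bit length, such that the entries of $M'$ and $v$ are at most $\Theta$ in absolute value and every nonzero $z_j^*$ is at least $1/\Theta$. Computing $\varepsilon$ and $\Theta$ takes $O(n^2)$ operations. Put $\mu_0=\Theta^{-8}$ and $\mu_1=\Theta^8$.

*The first path.* Use the data $(M',\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. At $\mu_0$, the scaling $(1,\mu_0\mathbf 1,\mathbf 1)$ satisfies the hypothesis of Lemma 3, with

$$u=(1,\ \mu_0\mathbf 1,\ \mathbf 1+\mu_0M'\mathbf 1).$$

Make it accurate, and run the procedure up to $\mu_1$.

*The second path.* At $\mu_1$ on the first path, $\varepsilon|z|^2\le\langle z,w\rangle=n\mu_1$. Hence

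$$w_j=\mu_1/z_j\ge\sqrt{\mu_1/(n\Theta)}\ge\Theta^3.$$

Replacing $w$ by $w+v-\mathbf 1$ therefore changes each coordinate by a relative amount of at most $\delta$. So the current scaling satisfies the hypothesis of Lemma 3 for the data $(M',v)$. Make it accurate, and run the procedure down to $\mu_0$.

At the end,

$$\varepsilon|z(\mu_0)-z^*|^2\le\langle z(\mu_0)-z^*,\,w(\mu_0)-w^*\rangle\le n\mu_0,$$

so $|z(\mu_0)-z^*|\le\Theta^{-3}$. The support of $z^*$ is thus

$$J=\{j:1\le j\le n,\ \sigma_j^2>\Theta^{-4}\}.$$

*The limit.* By the choice of $\varepsilon$, the vector $z^J(t)$ solves (3) for $(M+tI,v)$ whenever $0<t\le\varepsilon$. If the original problem has a solution $\bar z$, then complementarity and positive semi-definiteness give

$$t\,\langle z^J(t),\,z^J(t)-\bar z\rangle\le0.$$

Hence $|z^J(t)|\le|\bar z|$, and the rational function $z^J(t)$ has a finite limit as $t\downarrow0$. Conversely, a finite limit solves the original problem. Compute the numerator and denominator polynomials by interpolation, in $O(n^4)$ operations, and inspect their lowest terms. This produces a solution or shows that none exists.

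*The cost.* Lemma 6 gives the stated number of operations.

For any $M$, admissible or not, the number of steps is also $O(\delta^{-1}\log\Theta)$, which is polynomial in the input length. Each tableau is computed afresh from $H$. Each value of $\mu$ is $\mu_0$, $\mu_1$, or $L^{\pm1}$ times a crossing, multiplied by a power of $1+\delta$ whose exponent is bounded by the number of steps. So every $\mu$ has polynomial bit length.

A step multiplies each stored $\sigma_j^2$ by $\tilde y_j^2$ and possibly by $(\mu'/\mu)^{2e_j}$. Its bit length therefore grows only additively, by a polynomial amount per step. Gaussian elimination preserves polynomial bit length [8]. q.e.d.

**Proof of Theorem 2.** The first assertion follows from Theorem 1 and Section 3. Since tameness is preserved by non-negative combinations and $k\le n$, it remains to show that each of the four kinds is β-tame with β polynomial in $n$.

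(i) Take $F=I$ and $d_l=D_{ll}^2$.

(ii) Let $A$ have entries at most $R\ge1$ in absolute value, and put $F=A+A^T$. The product of the nonzero eigenvalues of $F$ is a positive integer, and each is at most $2kR$. So each is at least $(2kR)^{-k}$. By the plus property, both $A$ and $A^T$ vanish on $\ker F$. Therefore

$$\langle x,Ax\rangle\ge\frac{|Fx|^2}{4kR},\qquad|\langle x,Ay\rangle|\le kR\,(2kR)^{2k}\,|Fx|\,|Fy|.$$

With all weights equal to $1/(4kR)$, the matrix $A$ is $O(k\log 2kR)$-tame.

(iii) Choose $t>\max_cA_{cc}$. The entrywise absolute value of $I-A/t$ has all row and column sums at most 1, so it is a convex combination of partial permutation matrices. Restoring the signs expresses $A$ as a non-negative combination of matrices $I-\Pi$, where each $\Pi$ is a signed partial permutation matrix. Since $|\Pi x|\le|x|$,

$$|(I-\Pi)x|^2\le2\langle x,(I-\Pi)x\rangle.$$

Thus $I-\Pi$ is positive semi-definite plus, and the argument for (ii) applies with $R=2$.

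(iv) Let $A$ be nonsingular and β-tame. By (2), its seminorm is a norm. The matrix $F$ supplied by Lemma 1 is therefore square and nonsingular. With $D=\operatorname{diag}(\sqrt{d_l})$, write $A=F^TDCDF$, where $\langle x,Cx\rangle\ge|x|^2$ and $|Cx|\le\kappa|x|$. Then

$$A^{-1}=F^{-1}D^{-1}C^{-1}D^{-1}F^{-T},\qquad\langle x,C^{-1}x\rangle\ge\kappa^{-2}|x|^2,\qquad|C^{-1}x|\le|x|.$$

So $A^{-1}$ satisfies (2) with the integer matrix $(\det F)F^{-T}$, the weights $1/(d_l\kappa^2(\det F)^2)$, and the constant $\kappa^2$. Hence $A^{-1}$ is $O(k(\beta+\log k))$-tame. q.e.d.

**Proof of Theorem 3.** By the standard reductions, it suffices to decide the feasibility of a linear system with integer data.

(a) The construction follows the ideas of Itai [10] on 2-commodity flows and of [7] on strictly convex perturbation. Given the system $Ex=b$, $x\ge0$, create a node for each row $i$ and one hub node. For each nonzero $E_{ij}$, create a link $s_{ij}$ with two new end nodes. Then add connecting links of two types.

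* For each column $j$, join the links $s_{ij}$ into a directed cycle by links of type 1.
* If $E_{ij}>0$, add links of type 2 from row node $i$ to the tail of $s_{ij}$ and from its head to the hub. If $E_{ij}<0$, interchange the roles of the row node and the hub.

Impose the following equations. On $s=s_{ij}$, require $z^{s2}=|E_{ij}|\,z^{s1}$. On a link of type $c$, require the flow of the other commodity to vanish. Require $q=(0,b_i)$ at row node $i$, $q=(0,-\sum_ib_i)$ at the hub, and $q=0$ elsewhere. Write all these equations as $Cz=c$.

In any solution, commodity 1 has a constant flow $x_j$ around cycle $j$, and the row nodes then assert $Ex=b$. Conversely, every solution $x\ge0$ gives a solution $z\ge0$.

By Cramer's rule and Farkas's lemma, we can compute in strongly polynomial time an integer $U$ with two properties. If $Cz=c$, $z\ge0$ is feasible, it has a solution with $|z|^2\le U$. Otherwise $|Cz-c|^2\ge1/U$ for all $z\ge0$. With $\varepsilon=1/(2U^2)$, the system is therefore feasible exactly when

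$$\min_{z\ge0}\ \bigl(|Cz-c|^2+\varepsilon|z|^2\bigr)<1/U.$$

The optimality conditions for this minimum are conditions (1). Here $A_i=I$, the vector $-a_i$ is the required value of $q_i$, each $a^s=0$, and each $A^s$ is $\varepsilon I$ plus a symmetric positive semi-definite matrix of rank one. The equilibrium thus decides feasibility.

(b) Choose an integer vector $u\in\ker(A+A^T)$ with $g=Au\ne0$. Then

$$\langle u,Au\rangle=0,\qquad\langle g,Au\rangle=|g|^2=-\langle u,Ag\rangle.$$

Given the system $Ex\ge b$, $x\ge0$, define $N_{ij}(x,y)=y_iu-\operatorname{sgn}(E_{ij})\,x_jg$. Then

$$\sum_{i,j}\frac{|E_{ij}|}{|g|^2}\,N_{ij}^TAN_{ij}=\begin{pmatrix}D&-E^T\\E&0\end{pmatrix}$$

for a non-negative diagonal matrix $D$. With $v=(0,-b)$, conditions (3) are the optimality conditions for minimizing $\frac12\langle x,Dx\rangle$ subject to the given system. They have a solution exactly when that system is feasible. q.e.d.
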